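\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp logarithmic regret for proper parameter-free\\ online logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proper algorithms for adversarial logistic regression that know no bound on the comparator or on the features. We add a correction to the Semi-Online Step (SOS) of de Vilmarest and Wintenberger and obtain, against every $\theta\in\R^d$, a regret of at most $\frac{1+\varepsilon}{2}de^{D(\theta)}\log n$ plus a term that does not grow with $n$. Here $D(\theta)$ is the largest margin by which $\theta$ misclassifies an observation. This follows from a finer bound that involves only the gradients and Hessians of the losses at $\theta$. The constant $1/2$ is optimal in both bounds. In particular, the minimax regret of proper algorithms against the ball of radius $B$ is equivalent to $\frac d2e^B\log n$. A second algorithm has regret $\cO(de^{D(\theta)}\log n+\|\theta\|^2)$ at every horizon. We also show that the Extended Kalman Filter can have linear regret while its iterates stay bounded.
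\end{abstract}

\section{Introduction}
In online logistic regression, a learner chooses $\hth_t\in\R^d$ at each round $t=1,2,\ldots$, then observes $(X_t,y_t)\in\R^d\times\{-1,1\}$ and pays $\ell_t(\hth_t)$, where $\ell_t(\theta)=\log(1+\exp(-y_t\theta^\top X_t))$. The data are arbitrary, and we want to bound
\[
\Reg_n(\theta)=\sum_{t=1}^n\big(\ell_t(\hth_t)-\ell_t(\theta)\big)
\]
for all $\theta\in\R^d$ at once. We call such a learner \emph{proper} because it commits to a linear predictor before seeing $X_t$. It is \emph{parameter-free} if it uses no information on $n$, $\|\theta\|$ or $\|X_t\|$.

Suppose that $\|X_t\|\le1$ and that a bound $\|\theta\|\le B$ is known. The Online Newton Step of \citet{hazan2007} then has regret $\cO(de^B\log n)$, which remains the reference logarithmic bound for proper learners; see Table~1 of \citet{digennaro2026}. \citet{hazan2014} proved that $e^B$ cannot be replaced by a polynomial in $B$. Their lower bounds concern horizons $n=\cO(e^B)$ and do not identify the coefficient of $\log n$. MetaGrad \citep{vanerven2016} learns the curvature of the losses, but it needs a bounded domain, whose size multiplies $\log n$ in the regret. Improper learners avoid the exponential \citep{kakade2005,foster2018,jezequel2020,digennaro2026}, even without knowing $B$ \citep{mayo2022}, by giving up linear prediction.

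\citet{dvw2019} introduced a proper parameter-free algorithm, the Semi-Online Step (SOS), which costs $\cO(td^2)$ at round $t$. Their Theorem~1 bounds its regret with a leading term of order
\begin{equation}\label{eq:old}
\Big(1+\sqrt d\,e^{\tilde D}\max_t\|X_t\|\,\big(\max_t\|\tilde\theta_t\|+\|\theta\|\big)\Big)\,de^{\tilde D}\log n,\qquad \tilde D=\max_t|\tilde\theta_t^\top X_t|,
\end{equation}
where the $\tilde\theta_t$ are the iterates of SOS. The theorem does not control these iterates, so \eqref{eq:old} is logarithmic only on sequences where they happen to behave well. The authors expected that $e^{2\tilde D}$ could be reduced to $e^{\tilde D}$. They also asked for a similar bound for the Extended Kalman Filter (EKF), whose later analyses by \citet{bercu2020} and \citet{dvw2021} assume i.i.d.\ data.

Our main result removes the trajectory from the bound and gives the optimal leading constant. We write
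\[
D_X=\max\Big(1,\max_{t\le n}\|X_t\|\Big),\qquad D(\theta)=\max\Big(0,\max_{t\le n}\,-y_t\theta^\top X_t\Big),\qquad H_t(\theta)=\sum_{s=1}^t\nabla^2\ell_s(\theta).
\]
Only the observations misclassified by $\theta$ enter $D(\theta)$, which is at most $D_X\|\theta\|$ and can be much smaller. For any $\varepsilon\in(0,1]$, the leading term in the regret of our Corrected Semi-Online Step (CSOS) is $\frac{1+\varepsilon}2S_n(\theta)$, where
\begin{equation}\label{eq:S}
S_n(\theta)=\sum_{t=1}^n\nabla\ell_t(\theta)^\top\big(D_X^2I+H_t(\theta)\big)^{-1}\nabla\ell_t(\theta)\ \le\ de^{D(\theta)}\log\Big(1+\frac n{4d}\Big).
\end{equation}
The quantity $S_n$ is an individual-sequence version of $\Tr(H^{-1}G)\log n$, with $H$ the Hessian of the risk and $G$ the covariance of the gradient at the optimum. This trace is the penalty of \citet{takeuchi1976}, and it governs the excess risk under misspecification when the data are i.i.d.\ \citep{marteau2019,ostrovskii2021}. To our knowledge, no adversarial bound of this form was available for logistic regression. We prove that the factor $1/2$ cannot be improved, either in front of $S_n(\theta)$ or in front of $de^{D(\theta)}\log n$.

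Several ingredients come from earlier work. \citet{jezequel2022} penalize Follow The Regularized Leader by the log-determinant of the Hessian in portfolio selection, and follow the minimizer with quasi-Newton steps. We use the same principle with a penalty that also contains the gradients. Adding linear terms to the losses in order to create negative regret is an idea found in \citet{zimmert2022}; see also \citet{agarwal2017} and \citet{luo2018}. As in \citet{cutkosky2024}, a quadratic regularizer absorbs the jumps in the scale of the data. What we add is a truncation under which the penalty barely changes the Hessian of the objective, together with a rule that learns the truncation level.

Section~\ref{sec:csos} presents CSOS and its regret bound, Theorem~\ref{th:main}. Section~\ref{sec:tpm} gives a second algorithm, with a larger leading constant and a smaller remainder. Section~\ref{sec:lower} contains the lower bounds, for all proper algorithms and then for the EKF. Section~\ref{sec:future} lists the questions left open. The lemmas are proved in the appendices.

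\section{Corrected Semi-Online Step algorithm}\label{sec:csos}
We set $x_t=y_tX_t$ and $\ell(z)=\log(1+e^{-z})$, so that $\ell_t(\theta)=\ell(\theta^\top x_t)$. Let $p(z)=1/(1+e^z)=-\ell'(z)$ and $h=p(1-p)=\ell''$. Since $h'=-(1-2p)h$ and $h''=(1-6h)h$, we have
\begin{equation}\label{eq:h}
h\le\tfrac14,\qquad |h'|\le h,\qquad |h''|\le h,\qquad p(z)^2=e^{-z}h(z).
\end{equation}
We write $\|v\|_A^2=v^\top Av$. If $A_t=\lambda I+H_t(\theta)$ with $\lambda\ge D_X^2$, the usual determinant argument gives
\begin{equation}\label{eq:logdet}
\sum_{t=1}^nh(\theta^\top x_t)\,x_t^\top A_t^{-1}x_t=\sum_{t=1}^n\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le\log\frac{\det A_n}{\det A_0}\le d\log\Big(1+\frac n{4d}\Big).
\end{equation}
With the last identity of \eqref{eq:h}, this proves the inequality in \eqref{eq:S}.

\subsection{Construction of the CSOS algorithm}\label{sec:construction}
The plan is to add the desired regret bound to the cumulative loss and to follow the minimizer of the sum. This sum need not be convex, because the ratio $p^2/h=e^{-z}$ is unbounded. We therefore truncate the ratio at a level learned from the data.

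\paragraph{Levels and alarms.}
The algorithm keeps a \emph{level} $j$, initially $0$, and a \emph{scale} $R$, initially $1$. A round $t$ played at level $j$ is an \emph{alarm} if $-\hth_t^\top x_t>j+1$. We define
\begin{equation}\label{eq:c}
c_t(\theta)=\begin{cases}-\theta^\top x_t-j&\text{if $t$ is an alarm,}\\0&\text{otherwise,}\end{cases}
\qquad f_t=\sum_{s=1}^t(\ell_s+c_s).
\end{equation}
The affine function $c_t$ is never modified afterwards. At an alarm, it exceeds $1$ at $\hth_t$ and is negative at every $\theta$ with $D(\theta)<j$.

Given $N\ge1$ and $\beta\in\{1,2\}$, the \emph{$(N,\beta)$-rule} updates $(j,R)$ at the end of round $t$ as follows. The scale is doubled until $R\ge\|X_t\|$, and is unchanged if this already holds. The level increases by one if the number of alarms at level $j$ has reached $\lceil Ne^{\beta j}\rceil$. After round $n$ we have $D_X\le R\le2D_X$.

\paragraph{The objective.}
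Fix $\varepsilon\in(0,1]$ and let $m=100/\varepsilon$. With the values of $(j,R)$ at the end of round $t$, we set
\[
K=me^{j+1},\qquad \lambda=mKR^2,\qquad a(z)=\frac{p(z)^2}{1+e^{-z}/K}\le\min\big(p(z)^2,Kh(z)\big).
\]
For $s\le t$, let $A_s(\theta)=\lambda I+H_s(\theta)$ and $\varphi_s(\theta)=a(\theta^\top x_s)\,x_s^\top A_s(\theta)^{-1}x_s$. The objective is
\begin{equation}\label{eq:F}
F_t(\theta)=f_t(\theta)+\frac\lambda2\|\theta\|^2+\frac{1+\varepsilon}2\sum_{s=1}^t\varphi_s(\theta).
\end{equation}
All the $\varphi_s$ in $F_t$ use the current values of $K$ and $\lambda$. We will often use that $R/\sqrt\lambda\le1/m$.

\begin{algorithm}[t]
\caption{Corrected Semi-Online Step}\label{alg:csos}
\begin{enumerate}
\item {\it Initialization}: $\hth_1=0$, $j=0$, $R=1$.
\item {\it Iteration}: for $t=1,2,\ldots$
\begin{enumerate}
\item Play $\hth_t$, observe $(X_t,y_t)$ and define $c_t$ by \eqref{eq:c}.
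\item Update $(j,R)$ by the $(dm^2,2)$-rule.
\item If $(j,R)$ is unchanged (\emph{Newton round}), set $\hth_{t+1}=\hth_t-A_t(\hth_t)^{-1}\nabla F_t(\hth_t)$.
\item Otherwise (\emph{refresh round}), take any $\hth_{t+1}$ such that $\|\nabla F_t(\hth_{t+1})\|\le R$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

CSOS is displayed in Algorithm~\ref{alg:csos}. The number $\varepsilon$ only trades the leading constant against the remainder. Any fixed value, such as $\varepsilon=1$, is valid for all sequences.

\subsection{Comparison with SOS}
Both algorithms precondition by the inverse of the regularized Hessian of all past losses, evaluated at the current point. SOS applies this matrix to the gradient of the last loss, and CSOS applies it to $\nabla F_t$. The following lemma, proved in Appendix~\ref{app:main}, shows that this is still almost an exact Newton step.

\begin{lemma}\label{lem:curv}
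For every $t$ and every $\theta\in\R^d$:
\begin{enumerate}
\item[(i)] $(1-11/m)A_t(\theta)\preccurlyeq\nabla^2F_t(\theta)\preccurlyeq(1+11/m)A_t(\theta)$;
\item[(ii)] $\|\nabla\varphi_s(\theta)\|\le3R\,\varphi_s(\theta)$ for $s\le t$;
\item[(iii)] replacing $(K,\lambda)$ by $(K',\lambda')$, with $K'\ge K$ and $\lambda'\ge\lambda$, decreases $\sum_{s\le t}\varphi_s(\theta)$ by at most $Kd\log(\lambda'/\lambda)$.
\end{enumerate}
\end{lemma}

The correction does not change the order of the running time. Let
\begin{equation}\label{eq:M}
z_s=\theta^\top x_s,\qquad k_s=A_s(\theta)^{-1}x_s,\qquad \tau_s=x_s^\top k_s,\qquad M_i=\sum_{s=i}^ta(z_s)k_sk_s^\top.
\end{equation}
Then $\nabla\sum_{s\le t}\varphi_s=\sum_{i\le t}\big(a'(z_i)\tau_i-h'(z_i)\,x_i^\top M_ix_i\big)x_i$. One forward pass of the Sherman--Morrison formula gives all the $k_s$ and $A_t^{-1}$, and one backward pass gives the $M_i$. A Newton round thus costs $\cO(td^2)$, as in SOS.

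In a refresh round, Lemma~\ref{lem:curv} shows that $F_t$ has condition number $\cO(t)$ and that $\|\nabla F_t(0)\|\le3tR$. Accelerated gradient descent \citep{nesterov2004} started at $0$ therefore needs $\cO(\sqrt t\log(2t))$ gradients. There are $\cO(\log(2nD_X))$ refresh rounds, since the quotas of alarms and the scales grow geometrically. The total cost is $\cO\big(n^2d^2+n^{3/2}d^2\log^2(2nD_X)\big)$.

\subsection{The regret bound for CSOS and its proof}
\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for any $\varepsilon\in(0,1]$, $n\ge1$, $(X_t,y_t)_{t\le n}$ and $\theta\in\R^d$, CSOS satisfies
\begin{equation}\label{eq:main}
\Reg_n(\theta)\le\frac{1+\varepsilon}2S_n(\theta)+\frac{Cd}{\varepsilon^2}\Big(e^{2D(\theta)}+D_X^4(1+\|\theta\|^2)^2\Big).
\end{equation}
With $\hat D=\max\big(0,\max_{t\le n}-y_t\hth_t^\top X_t\big)$, it also satisfies
\begin{equation}\label{eq:traj}
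\Reg_n(\theta)\le\frac C\varepsilon\,de^{\hat D}\log\Big(1+\frac n{4d}\Big)+\frac{Cd}{\varepsilon^2}\,e^{2\hat D}D_X^2(1+\|\theta\|^2).
\end{equation}
\end{theorem}

By \eqref{eq:S}, the bound \eqref{eq:main} is logarithmic on every bounded sequence, with leading constant at most $\frac{1+\varepsilon}2de^{D(\theta)}$. The bound \eqref{eq:traj} is the direct counterpart of \eqref{eq:old}: the whole first factor of \eqref{eq:old} has disappeared from the leading term.

\begin{proof}
Let $\gamma=13/m$. For $t\ge0$ we define
\[
\nu_t=\|\nabla F_t(\hth_{t+1})\|_{A_t(\hth_{t+1})^{-1}},\qquad V_t=F_t(\hth_{t+1})-\nu_t^2/\gamma,
\]
so that $V_0=0$. The next lemma, proved in Appendix~\ref{app:main}, says that the increments of $V_t$ pay for the losses of the algorithm.

\begin{lemma}\label{lem:pot}
For every $t$, $V_t\le\min F_t$. In a Newton round, $\ell_t(\hth_t)\le V_t-V_{t-1}$. In a refresh round that changes $(R,K,\lambda)$ into $(R',K',\lambda')$,
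\[
\ell_t(\hth_t)\le V_t-V_{t-1}+R'^2+Kd\log(\lambda'/\lambda).
\]
\end{lemma}

From now on, $J$, $R$, $K$ and $\lambda$ denote the level and the other parameters at the end of round $n$. The terms $R'^2$ sum to at most $JR^2$ over the changes of level and to at most $\frac43R^2$ over the changes of scale. Their total is at most $KR^2$. The logarithmic terms sum to at most
\[
d\sum_{j<J}me^{j+1}+2Kd\log R\le Kd(1+\log R^2)\le KdR^2.
\]
The refresh rounds thus cost at most $2KdR^2\le d\lambda$, and $\sum_t\ell_t(\hth_t)\le F_n(\theta)+d\lambda$. With $W=R^2(1+\|\theta\|^2)\le4D_X^2(1+\|\theta\|^2)$, this gives
\begin{equation}\label{eq:inter}
\Reg_n(\theta)\le\frac{1+\varepsilon}2\sum_{t=1}^n\varphi_t(\theta)+\sum_{t=1}^nc_t(\theta)+dm^2e^{J+1}W.
\end{equation}
The last term is large when $J$ is large. In that case the alarms compensate for it, by the following lemma, also proved in Appendix~\ref{app:main}.

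\begin{lemma}\label{lem:level}
Run the $(N,\beta)$-rule on an interval $\mathcal I\subset\{1,\ldots,n\}$, starting from level $0$ with no alarm counted. For any level $J$ that is reached and any $\theta\in\R^d$,
\[
\sum_{t\in\mathcal I}c_t(\theta)\le14Ne^{\beta D(\theta)}-Ne^{\beta(J-1)}.
\]
\end{lemma}

We have $e^{J+1}W-e^{2(J-1)}\le e^4W^2/4\le14W^2$. The last two terms of \eqref{eq:inter} therefore sum to at most $14dm^2(e^{2D(\theta)}+W^2)$. Moreover $\sum_t\varphi_t(\theta)\le S_n(\theta)$, because $a\le p^2$ and $\lambda\ge D_X^2$. This proves \eqref{eq:main}.

To prove \eqref{eq:traj}, note that reaching a level $J\ge1$ requires an alarm at level $J-1$, so $J\le\hat D$. From $a\le Kh$ and \eqref{eq:logdet} we get $\sum_t\varphi_t(\theta)\le me^{J+1}d\log(1+n/(4d))$. There are at most $\sum_{j\le J}2dm^2e^{2j}\le3dm^2e^{2J}$ alarms, and each has $c_t(\theta)\le D_X\|\theta\|$. Inserting these estimates in \eqref{eq:inter} concludes the proof.
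\end{proof}

\section{Tempered Posterior Mean}\label{sec:tpm}
The remainder in \eqref{eq:main} can dominate at moderate horizons. We now use the same alarms to obtain a bound that, for $\|X_t\|\le1$, is never worse than $\cO(de^B\log n)$, whatever $n$ and $B$. The price is a larger leading constant and the computation of the mean of a log-concave density at each round.

Algorithm~\ref{alg:tpm} is an unconstrained version of the exponentially weighted average of \citet{hazan2007}, whose temperature $T$ is set by the level. The use of Gaussian distributions in its analysis follows \citet{kakade2005}.

\begin{algorithm}[t]
\caption{Tempered Posterior Mean}\label{alg:tpm}
\begin{enumerate}
\item {\it Initialization}: $j=0$, $R=1$, $\Lambda=1$.
\item {\it Iteration}: for $t=1,2,\ldots$
\begin{enumerate}
\item Set $T=256e^{j+1}$. Play the mean $\hth_t$ of the density proportional to\\ $\exp\big(-(f_{t-1}(\theta)+R^2\|\theta\|^2)/T\big)$.
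\item Observe $(X_t,y_t)$, define $c_t$ by \eqref{eq:c} and update $(j,R)$ by the $(6000d\Lambda,1)$-rule.
\item If $\log(2tR)>\Lambda$, double $\Lambda$ until $\Lambda\ge\log(2tR)$, and reset the level and the\\ alarm counts to $0$. The function $f_t$ is kept.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:tpm}
There is an absolute constant $C$ such that, for any $n\ge1$, $(X_t,y_t)_{t\le n}$ and $\theta\in\R^d$, Algorithm~\ref{alg:tpm} satisfies
\[
\Reg_n(\theta)\le Cde^{D(\theta)}\log(4nD_X)+4D_X^2(3+\|\theta\|^2).
\]
\end{theorem}

\begin{proof}
We use the potential
\[
\Phi_t(T,R)=-T\log\E\,e^{-f_t(\xi)/T},\qquad \xi\sim\mathcal N\Big(0,\frac T{2R^2}I\Big),
\]
which vanishes for $t=0$. Its properties are proved in Appendix~\ref{app:tpm}.

\begin{lemma}\label{lem:free}
Suppose that round $t$ is played with $(T,R,\Lambda)$. Let $\zeta_t=\|x_t\|^2/R^2$ if $\|x_t\|>R$ and $\zeta_t=0$ otherwise. Let $\phi_t=\min_\theta\big(f_t(\theta)+R^2\|\theta\|^2\big)$. Then, for any $T'>0$ and $R'\ge R$:
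\begin{enumerate}
\item[(i)] $\ell_t(\hth_t)\le\Phi_t(T,R)-\Phi_{t-1}(T,R)+\zeta_t$;
\item[(ii)] $\Phi_t(T,R)\le\phi_t+Td\Lambda+\zeta_t$;
\item[(iii)] $\Phi_t(T',R')\ge\phi_t$ and $\Phi_t(T,R')\ge\Phi_t(T,R)-Td\log(R'/R)$.
\end{enumerate}
\end{lemma}

We sum (i) over $t$. The sum telescopes, up to the decrease of $\Phi_t$ caused by the update of the parameters between rounds $t$ and $t+1$. We bound these decreases, and the gap between $\Phi_n$ and $\phi_n$, separately on each \emph{epoch}, that is, each maximal interval of rounds played with the same $\Lambda$.

Let $J$ be the highest level played in the epoch and $T_j=256e^{j+1}$. By (ii) and (iii), the last round played at level $j$ costs at most $T_jd\Lambda+\zeta_t$. This includes the last round of the epoch and round $n$. After any other round only the scale can change, at a cost of at most $T_Jd\log(R'/R)$, and then $\log R'\le\Lambda$. Apart from the $\zeta_t$, the epoch therefore costs at most
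\[
\sum_{j\le J}T_jd\Lambda+T_Jd\Lambda\le3T_Jd\Lambda\le6000\,d\Lambda e^{J-1}.
\]
By Lemma~\ref{lem:level}, this cost plus the sum of the $c_t(\theta)$ over the epoch is at most $84000\,d\Lambda e^{D(\theta)}$. Since $\phi_n\le f_n(\theta)+4D_X^2\|\theta\|^2$, we obtain
\[
\Reg_n(\theta)\le84000\,de^{D(\theta)}\sum_{\text{epochs}}\Lambda+4D_X^2\|\theta\|^2+2\sum_{t=1}^n\zeta_t.
\]
The values of $\Lambda$ are distinct powers of two bounded by $2\log(4nD_X)$, so their sum is at most $4\log(4nD_X)$. A nonzero $\zeta_t$ is at most the square of the new scale, so $\sum_t\zeta_t\le\frac43(2D_X)^2\le6D_X^2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Optimality of the leading constant}
For one-parameter exponential families, plug-in codes are known to pay a ratio of variances in front of $\frac12\log n$ under misspecification \citep{grunwald2005,grunwald2010}. We need the analogous statement for logistic regression. It is derived from the van Trees inequality in Appendix~\ref{app:lower}. Below, $\inf$ ranges over all proper algorithms, which may be randomized and may know $n$. A sequence $(x_t)$ stands for the data $X_t=x_t$, $y_t=1$.

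\begin{proposition}\label{prop:lower}
Let $P$ be a distribution whose support is finite and spans $\R^d$, and suppose that $\theta^*$ minimizes $\theta\mapsto\E_P\,\ell(\theta^\top x)$. Let $H=\E_P[h(\theta^{*\top}x)xx^\top]$ and $G=\E_P[p(\theta^{*\top}x)^2xx^\top]$. For any $\eta>0$, there is a joint law of $(\vartheta,x_1,x_2,\ldots)$, with $\|\vartheta-\theta^*\|\le\eta$ and all $x_t$ in the support of $P$, such that
\[
\liminf_{n\to\infty}\frac{\inf\E\Reg_n(\vartheta)}{\log n}\ge\frac12\Tr(H^{-1}G)-\eta,\qquad
\limsup_{n\to\infty}\frac{\E S_n(\vartheta)}{\log n}\le\Tr(H^{-1}G)+\eta.
\]
\end{proposition}

Hence no proper algorithm satisfies $\Reg_n(\theta)\le cS_n(\theta)+o(\log n)$ with $c<1/2$, uniformly over bounded data and comparators. The bound $\frac d2e^{D(\theta)}\log n$ is sharp as well.

\begin{theorem}\label{th:minimax}
For any $d\ge1$ and $B>0$,
\[
\lim_{n\to\infty}\ \frac1{\log n}\ \inf\ \sup_{\substack{(X_t,y_t)_{t\le n}\\\|X_t\|\le1}}\ \sup_{\|\theta\|\le B}\ \E\Reg_n(\theta)=\frac d2\,e^B.
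\]
CSOS attains this limit within a factor $1+\varepsilon$, for all $B$ simultaneously.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:main}, \eqref{eq:S} and $D(\theta)\le B$. For the lower bound we balance rare long vectors against a frequent short one, as in \citet{hazan2014}.

Take $0<D<B$, $D/B<\alpha<1$, $0<b<1$ and $\theta^*=(D/\alpha)e_1$, so that $\|\theta^*\|<B$. The long vectors are $-\alpha e_1\pm\sqrt{1-\alpha^2}\,e_i$ for $2\le i\le d$, or just $-\alpha e_1$ if $d=1$. They share equally a total weight $b\,p(bD/\alpha)$. The short vector is $be_1$, with weight $\alpha p(-D)$. Let $P$ be the normalized distribution. The expected gradient vanishes at $\theta^*$, which is therefore a minimizer.

Now let $b\to0$. The long vectors contribute to $H$ a diagonal matrix whose diagonal entries are of exact order $b$. They all have margin $-D$, so by \eqref{eq:h} they contribute $e^D$ times the same matrix to $G$. The short vector contributes $\cO(b^2)$ to both. Thus $\Tr(H^{-1}G)\to de^D$. We apply Proposition~\ref{prop:lower} with $\eta<B-\|\theta^*\|$, and let $\eta\to0$, $b\to0$ and $D\to B$ in this order.
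\end{proof}

\subsection{The Extended Kalman Filter}
The EKF saves a factor $t$ in running time by keeping each past Hessian at the point where it was first computed. In dimension one with $X_t=1$, it reads
\[
A_t=A_{t-1}+h(\hth_t),\qquad \hth_{t+1}=\hth_t-\ell_t'(\hth_t)/A_t,\qquad A_0=1/p_1,\quad\hth_1=0.
\]
The next result shows that no bound of the form \eqref{eq:old} holds for the EKF. This answers the question of \citet{dvw2019} in the negative.

\begin{theorem}\label{th:ekf}
For any $p_1>0$ there is $c>0$ such that, for infinitely many $n$, some labels $y_1,\ldots,y_n$ give $\max_{t\le n+1}|\hth_t|\le1+p_1$ and $\Reg_n(1)\ge cn$.
\end{theorem}

\begin{proof}
For $t\le n_0$, take $y_t=1$ if $\hth_t\le0$ and $y_t=-1$ otherwise. Each step is then directed towards $0$ and has length between $1/(2A_t)$ and $1/A_t\le p_1$. Hence $|\hth_t|\le p_1$ and $t\,h(p_1)\le A_t\le1/p_1+t/4$. The lengths tend to zero and are not summable, so this first phase, if continued forever, gives $\hth_t\to0$.

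Fix $n_0$ large. For $t>n_0$, take $y_t=1$, and stop at the first $n>n_0$ with $\hth_{n+1}\ge1$. In this second phase each step increases $\hth_t$ by at least $p(1)/(1/p_1+t/4)$, so $n=\cO(n_0)$. We also have $0\le\hth_{n+1}-1\le1/A_n\le p_1$.

Let $u_t=\hth_t-1$. Expanding $A_tu_{t+1}^2$ gives
\[
\ell_t'(\hth_t)u_t\ge\tfrac12\big(A_{t-1}u_t^2-A_tu_{t+1}^2\big)+\tfrac12h(\hth_t)u_t^2.
\]
As $h$ is even, Taylor's formula gives $\ell_t(\hth_t)-\ell_t(1)=\ell_t'(\hth_t)u_t-\int_{\hth_t}^1(1-s)h(s)\,ds$. Summing and using $A_nu_{n+1}^2\le p_1$, we get
\[
\Reg_n(1)\ge-\frac{p_1}2+\sum_{t=1}^n\Psi(\hth_t),\qquad \Psi(\theta)=\int_\theta^1(1-s)\big(h(\theta)-h(s)\big)\,ds.
\]
The function $\Psi$ is continuous. Since $h$ is strictly decreasing on $[0,1]$, we have $\Psi\ge0$ on $[0,1]$ and $\Psi(0)>0$. The first phase contributes $n_0(\Psi(0)+o(1))$. In the second phase $\hth_t\in[\hth_{n_0+1},1)$, and $\Psi\ge0$ on this interval for $n_0$ large. The result follows from $n=\cO(n_0)$.
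\end{proof}

\section{Conclusion and future work}\label{sec:future}
A proper algorithm with no prior information can attain the optimal coefficient of $\log n$ in adversarial logistic regression, up to a factor $1+\varepsilon$, at the cost of SOS. We made no attempt to reduce the absolute constants, which are large.

Three questions remain. The running time of CSOS is quadratic in $n$, and we do not know whether \eqref{eq:main} is achievable in $\cO(d^2)$ operations per round. We do not know whether one algorithm can combine the leading term of Theorem~\ref{th:main} with the remainder of Theorem~\ref{th:tpm}. Finally, our upper bounds concern new algorithms, and the exact regret of the uncorrected SOS is still unknown.

\appendix

\section{Details for the proof of Theorem \ref{th:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
We use the notation \eqref{eq:M}, with $h_s=h(z_s)$ and $a_s=a(z_s)$.

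We first bound the derivatives of $a$. Write $a=p^2q$ with $q(z)=1/(1+e^{-z}/K)$. Then
\[
(\log a)'=-2(1-p)+(1-q)\in[-2,1],\qquad(\log a)''=-2h-q(1-q)\in[-3/4,0],
\]
so that $|a'|\le2a$ and $|a''|\le4a$.

Next we bound the $M_i$. The Sherman--Morrison formula applied to $A_{s-1}=A_s-h_sx_sx_s^\top$ gives
\[
A_{s-1}^{-1}-A_s^{-1}=\frac{h_sk_sk_s^\top}{1-h_s\tau_s}\succcurlyeq h_sk_sk_s^\top.
\]
Since $a_s\le Kh_s$, a telescoping sum yields, for arbitrary $K,\lambda>0$,
\begin{equation}\label{eq:Mbound}
M_i\preccurlyeq KA_0^{-1}=\frac K\lambda I.
\end{equation}

(i) Fix $v\in\R^d$, let $\delta_i=v^\top x_i$, and let dots denote derivatives in $\theta$ along $v$. We have
\[
\dot A_s=\sum_{i\le s}h'(z_i)\delta_i\,x_ix_i^\top,\qquad \ddot A_s=\sum_{i\le s}h''(z_i)\delta_i^2\,x_ix_i^\top,
\]
\[
\dot\tau_s=-k_s^\top\dot A_sk_s,\qquad \ddot\tau_s=2\|\dot A_sk_s\|_{A_s^{-1}}^2-k_s^\top\ddot A_sk_s.
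\]
Let $Q_s=\sum_{i\le s}h_i\delta_i^2(x_i^\top k_s)^2$. By \eqref{eq:h} and the Cauchy--Schwarz inequality, $|w^\top\dot A_sk_s|\le\|w\|_{A_s}\sqrt{Q_s}$ for every $w$, and $|k_s^\top\ddot A_sk_s|\le Q_s$. Hence $|\dot\tau_s|\le\sqrt{\tau_sQ_s}$ and $|\ddot\tau_s|\le3Q_s$. As $\varphi_s=a_s\tau_s$, it follows that
\[
|\ddot\varphi_s|\le4a_s\delta_s^2\tau_s+4a_s|\delta_s|\sqrt{\tau_sQ_s}+3a_sQ_s\le6a_s\tau_s\delta_s^2+5a_sQ_s.
\]
Recall that $KR^2/\lambda=1/m$ and $\|x_i\|\le R$ for $i\le t$. We get $a_s\tau_s\le h_s/m$. Exchanging the sums and using \eqref{eq:Mbound}, we also get
\[
\sum_{s\le t}a_sQ_s=\sum_{i\le t}h_i\delta_i^2\,x_i^\top M_ix_i\le\frac1m\sum_{i\le t}h_i\delta_i^2.
\]
Therefore $\sum_{s\le t}|\ddot\varphi_s|\le\frac{11}m\,v^\top H_t(\theta)v$. The first two terms of \eqref{eq:F} have Hessian $A_t(\theta)$ and $(1+\varepsilon)/2\le1$, which proves (i).

(ii) Since $|\delta_i|\le R\|v\|$, we have $|\dot\tau_s|\le R\|v\|\,k_s^\top H_s(\theta)k_s\le R\|v\|\tau_s$. Together with $|a'|\le2a$, this gives $|\dot\varphi_s|\le3R\|v\|\varphi_s$.

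(iii) For fixed $K$, \eqref{eq:Mbound} gives $\partial_\lambda\sum_{s\le t}\varphi_s=-\Tr M_1\ge-Kd/\lambda$. We integrate from $\lambda$ to $\lambda'$. Increasing $K$ afterwards can only increase $a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
\emph{Local estimates.} Let $A=A_t(\theta)$ and $\|\theta'-\theta\|_A\le1$. For $s\le t$ we have $|x_s^\top(\theta'-\theta)|\le R/\sqrt\lambda\le1/m$. From $|h'|\le h$, Lemma~\ref{lem:curv}(i) and $m\ge100$, we deduce
\begin{equation}\label{eq:local}
e^{-1/m}A\preccurlyeq A_t(\theta')\preccurlyeq e^{1/m}A,\qquad
\Big(1-\frac{12.5}m\Big)A\preccurlyeq\nabla^2F_t(\theta')\preccurlyeq\Big(1+\frac{12.5}m\Big)A.
\end{equation}
Suppose that $\nu_t\le1/m$, and let $\rho=\|\theta'-\hth_{t+1}\|_{A_t(\hth_{t+1})}$. For $\rho\le1$, \eqref{eq:local} gives
\[
F_t(\theta')-F_t(\hth_{t+1})\ge-\nu_t\rho+\rho^2/4.
\]
The right-hand side is positive at $\rho=1$ and is always at least $-\nu_t^2$. Since $F_t$ is convex, its minimizer $\theta_t^\circ$ lies in the ellipsoid $\rho\le1$. Thus
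\begin{equation}\label{eq:min}
V_t\le F_t(\hth_{t+1})-\nu_t^2\le\min F_t,\qquad \|\theta_t^\circ-\hth_{t+1}\|\le\lambda^{-1/2}\le1/100.
\end{equation}
We now prove $\nu_t\le1/m$ by induction, together with the two inequalities of the lemma. We have $\nu_0=0$.

\emph{Newton rounds.} Here $F_t=F_{t-1}+\ell_t+c_t+\frac{1+\varepsilon}2\varphi_t$. Let $A=A_t(\hth_t)\succcurlyeq A_{t-1}(\hth_t)$ and
\[
g=\|\nabla\ell_t(\hth_t)\|_{A^{-1}}\le\|x_t\|_{A^{-1}}\le\frac1m,\qquad r=\|\nabla F_t(\hth_t)\|_{A^{-1}}=\|\hth_{t+1}-\hth_t\|_A.
\]
As $\varphi_t(\hth_t)\le g^2$, Lemma~\ref{lem:curv}(ii) gives $\|\nabla\varphi_t(\hth_t)\|_{A^{-1}}\le3g^2/m\le3g/m^2$. Hence
\[
r\le\nu_{t-1}+u,\qquad\text{where}\quad u=\Big(1+\frac3{m^2}\Big)g+\frac1m\mathbf 1\{t\text{ is an alarm}\}\le\frac3m.
\]
In particular $r\le4/m$, so \eqref{eq:local} holds along the step $\Delta=\hth_{t+1}-\hth_t$. Since $\nabla F_t(\hth_t)=-A\Delta$,
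\[
\nabla F_t(\hth_{t+1})=\int_0^1\big(\nabla^2F_t(\hth_t+s\Delta)-A\big)\Delta\,ds.
\]
This gives $\nu_t\le e^{1/(2m)}\frac{12.5}mr\le\gamma r\le1/m$. Taylor's formula gives $F_t(\hth_{t+1})\ge F_t(\hth_t)-r^2+\frac{1-\gamma}2r^2$. Therefore
\[
V_t\ge F_t(\hth_t)-\frac{1+3\gamma}2r^2.
\]
Let $\omega=(1+3\gamma)(1+\gamma)\le e^{52/m}<2$. From $r^2\le(1+\gamma)(u^2+\nu_{t-1}^2/\gamma)$ we obtain
\[
V_t-V_{t-1}-\ell_t(\hth_t)\ge c_t(\hth_t)+\frac{1+\varepsilon}2\varphi_t(\hth_t)-\frac\omega2u^2.
\]
If $t$ is an alarm, the right-hand side is nonnegative because $c_t(\hth_t)>1\ge u^2$. Otherwise $e^{-\hth_t^\top x_t}/K\le1/m$, so $g^2\le(1+1/m)\varphi_t(\hth_t)$ and
\[
\omega u^2\le e^{52/m+6/m^2+1/m}\varphi_t(\hth_t)\le e^{0.54\varepsilon}\varphi_t(\hth_t)\le(1+\varepsilon)\varphi_t(\hth_t).
\]
The right-hand side is again nonnegative.

\emph{Refresh rounds.} By construction $\nu_t\le R'/\sqrt{\lambda'}\le1/m$, and so $V_t\ge\min F_t-1/(13m)$. Lemma~\ref{lem:curv}(iii) and $\varphi_t\ge0$ give
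\[
F_t\ge F_{t-1}+\ell_t+c_t-Kd\log(\lambda'/\lambda).
\]
The function $F_{t-1}$ is $\lambda/2$-strongly convex, $\ell_t+c_t$ is $2R'$-Lipschitz, and $c_t(\hth_t)\ge0$. Using \eqref{eq:min} at time $t-1$, we have for every $\theta$
\begin{align*}
(F_{t-1}+\ell_t+c_t)(\theta)&\ge V_{t-1}+\ell_t(\hth_t)+\frac\lambda4\|\theta-\theta_{t-1}^\circ\|^2-2R'\Big(\|\theta-\theta_{t-1}^\circ\|+\frac1{100}\Big)\\
&\ge V_{t-1}+\ell_t(\hth_t)-\frac{4R'^2}\lambda-\frac{R'}{50}.
\end{align*}
We conclude with $4R'^2/\lambda+R'/50+1/(13m)\le R'^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
Let $D=D(\theta)$ and let $n_j\le2Ne^{\beta j}$ be the number of alarms at level $j$. Then $\sum_{t\in\mathcal I}c_t(\theta)\le\sum_jn_j(D-j)$. The terms with $j\le D$ sum to at most
\[
2Ne^{\beta D}\sum_{j\le D}(D-j)e^{-(D-j)}\le2Ne^{\beta D}\sum_{i\ge0}(i+1)e^{-i}\le6Ne^{\beta D},
\]
and the other terms are nonpositive. If $J-1\ge D+1$, the quota of level $J-1$ has been filled, and the corresponding term is at most $-Ne^{\beta(J-1)}$. Otherwise $8Ne^{\beta D}-Ne^{\beta(J-1)}\ge0$. The result follows in both cases.
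\end{proof}

\section{Details for the proof of Theorem \ref{th:tpm}}\label{app:tpm}
We use two facts on log-concave distributions.
\begin{enumerate}
\item[(a)] Let $\xi$ have a density proportional to $e^{-U}$ with $\nabla^2U\succcurlyeq\sigma^{-2}I$. For any $w\ne0$, $w^\top\xi$ is log-concave with variance at most $\sigma^2\|w\|^2$ \citep{brascamp1976}. Exponential tilting does not change $\nabla^2U$, so the same bound holds for the second derivative of the log-Laplace transform of $w^\top\xi$. Hence $\log\E e^{w^\top(\xi-\E\xi)}\le\sigma^2\|w\|^2/2$.
\item[(b)] A centered real log-concave variable $Y$ with variance $s^2>0$ has a density bounded by $1/s$ \citep[Lemma~5.5(a)]{lovasz2007}. Hence $\E|Y|\ge\int_0^{s/2}(1-2y/s)\,dy=s/4$ and $\E Y_+\ge s/8$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:free}]
(i) Let $\xi$ follow the density of Algorithm~\ref{alg:tpm} at round $t$. Its mean is $\hth_t$, it satisfies (a) with $\sigma^2=T/(2R^2)$, and
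\[
\Phi_t(T,R)-\Phi_{t-1}(T,R)=-T\log\E\,e^{-(\ell_t+c_t)(\xi)/T}.
\]
The convex function $\ell_t+c_t$ lies above its tangent at $\hth_t$, whose gradient has norm at most $2\|x_t\|$. By (a), the increment of the potential is at least $\ell_t(\hth_t)+c_t(\hth_t)-\|x_t\|^2/R^2$. This proves (i) if $\|x_t\|>R$, if $x_t=0$, or if $t$ is an alarm.

In the remaining case, let $k=e^{j+1}=T/256$ and $z=\hth_t^\top x_t$, so that $e^{-z}\le k$. Let $Z=(\xi-\hth_t)^\top x_t$ and $Y=p(z)Z/T$. The variable $Y$ is centered and log-concave, with variance $s^2\le1/(2T)\le1/36^2$. We must show that $\E L\le1$, where $L=\exp\big((\ell(z)-\ell(z+Z))/T\big)$.

If $Z\le0$, the convexity of $\ell$ gives $L\le e^Y\le1+Y+Y^2/2$. If $Z\ge0$, we use that $e^{-\ell/k}$ is concave on $[z,\infty)$, because $p^2\le kh$ there. Bounding this function by its tangent at $z$ gives
\[
L\le(1+256Y)^{1/256}=1+Y-\chi(Y),\qquad\text{where }\chi(y)=1+y-(1+256y)^{1/256}.
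\]
On $[0,\infty)$ the function $\chi$ is convex and increasing, with $\chi(0)=\chi'(0)=0$. For $0\le y\le s/8$ we have $256y\le8/9$, so $\chi''(y)\ge255/(1+256y)^2\ge64$. Jensen's inequality and (b) yield
\[
\E L\le1+\frac{s^2}2-\E\chi(Y_+)\le1+\frac{s^2}2-\chi\Big(\frac s8\Big)\le1.
\]

(ii) Let $Q_0=\mathcal N(0,\frac T{2R^2}I)$ and $Q=\mathcal N(\theta,\sigma^2I)$, now with $\sigma^2=T/(2R^2t)$. By Jensen's inequality, $\Phi_t(T,R)\le\E_Qf_t+T\,\mathrm{KL}(Q\|Q_0)$, and
\[
T\,\mathrm{KL}(Q\|Q_0)\le R^2\|\theta\|^2+\frac{Td}2\log t.
\]
The $c_s$ are affine, $\ell''\le1/4$, $|\ell'|\le1$ and $\|x_s\|\le R$ for $s<t$. Therefore
\[
\E_Qf_t-f_t(\theta)\le\frac{(t-1)R^2\sigma^2}8+\sigma\|x_t\|\le\frac T{16}+\frac T8+\frac{\|x_t\|^2}{R^2}\le\frac T2+\zeta_t.
\]
We have $\Lambda\ge1$. For $t\ge2$, the update at the end of round $t-1$ ensures $\Lambda\ge\log(2(t-1))\ge\log t$. Minimizing over $\theta$ proves (ii).

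(iii) We write
\[
\Phi_t(T,R)=-T\log\int e^{-(f_t(\theta)+R^2\|\theta\|^2)/T}d\theta+\frac{Td}2\log\frac{\pi T}{R^2}.
\]
The first term increases with $R$, which gives the second claim. If $\theta^\circ$ minimizes $f_t+R'^2\|\cdot\|^2$, strong convexity gives $f_t(\theta)+R'^2\|\theta\|^2\ge\phi_t+R'^2\|\theta-\theta^\circ\|^2$. Inserting this in the formula for $\Phi_t(T',R')$ gives the first claim.
\end{proof}

\section{Details for the proof of Theorem \ref{th:minimax}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $x^{(i)}$ be the atoms of $P$ and $\pi_i$ their masses. Let $g_i(\theta)=-p(\theta^\top x^{(i)})x^{(i)}$, and let $\mu(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of these gradients under $P$. Then $\mu(\theta^*)=0$, $\nabla\mu(\theta^*)=H\succ0$ and $\Sigma(\theta^*)=G\succ0$. For $\theta$ near $\theta^*$, the numbers
\[
\pi_i(\theta)=\pi_i\Big(1-\mu(\theta)^\top\Sigma(\theta)^{-1}\big(g_i(\theta)-\mu(\theta)\big)\Big)
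\]
are positive and smooth in $\theta$. They satisfy $\sum_i\pi_i(\theta)=1$ and $\sum_i\pi_i(\theta)g_i(\theta)=0$. They thus define a distribution $P_\theta$ whose risk $L_\theta(u)=\sum_i\pi_i(\theta)\ell(u^\top x^{(i)})$ is minimized at $u=\theta$. At $\theta^*$ the score of this family is $-HG^{-1}g_i(\theta^*)$, and its Fisher information is $HG^{-1}H$.

Let $E_r=\{\theta:\|\theta-\theta^*\|_H\le r\}$. We draw $\vartheta$ from a smooth density supported in $E_r$ with finite information matrix $I_0$, and then the $x_t$ i.i.d.\ from $P_\vartheta$. Let $\bar I$ be the Fisher information averaged over $\vartheta$. Below, $o_r(1)$ denotes quantities that tend to $0$ with $r$ and do not depend on $n$ or on the algorithm.

For $\theta\in E_r$ we have $\nabla^2L_\theta\succcurlyeq(1-o_r(1))H$ on $E_{3r}$. Moreover $L_\theta$ increases along the rays issued from $\theta$. If $\Pi$ is the projection on $E_r$ for $\|\cdot\|_H$, we obtain for every $u\in\R^d$
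\[
L_\theta(u)-L_\theta(\theta)\ge\frac{1-o_r(1)}2\min\big(\|u-\theta\|_H,2r\big)^2\ge\frac{1-o_r(1)}2\|\Pi u-\theta\|_H^2.
\]
The matrix van Trees inequality (see \citealp{gill1995}) gives
\[
\E\big[(\Pi\hth_t-\vartheta)(\Pi\hth_t-\vartheta)^\top\big]\succcurlyeq\big((t-1)\bar I+I_0\big)^{-1}.
\]
Indeed, let $U$ be the gradient in $\vartheta$ of the joint log-density of $(\vartheta,x_1,\ldots,x_{t-1})$. Then $\E[UU^\top]=(t-1)\bar I+I_0$, integration by parts gives $\E[(\Pi\hth_t-\vartheta)U^\top]=I$, and the inequality follows by taking a Schur complement.

Since the algorithm is proper, $\hth_t$ and $x_t$ are independent given $\vartheta$. Hence
\[
\E\Reg_n(\vartheta)=\sum_{t=1}^n\E\big[L_\vartheta(\hth_t)-L_\vartheta(\vartheta)\big]\ge\frac{1-o_r(1)}2\sum_{t=1}^n\Tr\Big(H\big((t-1)\bar I+I_0\big)^{-1}\Big).
\]
The last sum is equivalent to $\Tr(H\bar I^{-1})\log n$, and $\Tr(H\bar I^{-1})\to\Tr(H^{-1}G)$ as $r\to0$. This proves the first claim for $r$ small.

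For the second claim, fix $\delta\in(0,1)$ and take $r$ so small that $\pi_i(\theta)\ge(1-\delta/4)\pi_i$ and $h(\theta^\top x^{(i)})\ge(1-\delta/2)h(\theta^{*\top}x^{(i)})$ on $E_r$. By Hoeffding's inequality, outside an event of probability $\cO(e^{-ct})$ for some $c>0$, each $x^{(i)}$ occurs at least $(1-\delta/2)(t-1)\pi_i$ times before round $t$. In that case $H_{t-1}(\vartheta)\succcurlyeq(1-\delta)(t-1)H$. Each term of $S_n$ is at most $1$. For $t\ge2$, the $t$-th term of $S_n(\vartheta)$ therefore has expectation at most
\[
\frac{\Tr(H^{-1}G)+o_r(1)}{(1-\delta)(t-1)}+\cO(e^{-ct}).
\]
Summing over $t$, and choosing $\delta$ and then $r$ small enough, completes the proof.
\end{proof}

\end{document}
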